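\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{A Short Regret Analysis for Top $K$ Ranking\\ with Noisy Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem of Garcelon, Avadhanula, Lazaric and Pirotta, in which $K$ arms are chosen at every round from biased and noisy evaluations of their rewards. We give one short argument for both of their regret theorems: $\wt O(T^{2/3})$ for \textsc{GLM-$\varepsilon$-greedy} with generalized linear evaluations, and $\wt O(\sqrt T)$ for \textsc{ESAG} with linear evaluations. The argument tracks the angle between the estimated and the true parameter. It needs no perturbation analysis of the weights, no martingale inequality and no union bound over time. The bounds hold for every horizon, have explicit constants, and imply the original ones once two necessary corrections are made to their problem-dependent factors.
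\end{abstract}

\section{INTRODUCTION}

Picture a moderation queue where several classifiers score every post and reviewers have time for only $K$ posts per round. The classifiers differ in scale and in accuracy, so the platform has to learn how to weight them. \citet{garcelon} model this task as a bandit problem and measure regret against an oracle that knows the scales. Their main results are a $\wt O(T^{2/3})$ bound for generalized linear evaluators and a $\wt O(\sqrt T)$ bound for linear ones.

Their proofs show that the learner's weights converge to the oracle's. The weights are a rational function of the estimated scales, with a denominator that can vanish. The analysis therefore builds confidence intervals valid at all times, waits until the nonzero scales are separated from zero, and passes the intervals through two perturbation bounds. In the generalized linear case, the intervals are imported from the martingale theory of GLM bandits.

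In this paper we avoid comparing weights, since a ranking depends only on their direction. The proof has three steps: \textbf{1)} a projection bounds the regret of a round by the sine of an angle; \textbf{2)} for either algorithm, this sine is controlled by one sum of independent noise vectors; \textbf{3)} Minkowski's inequality adds up the rounds. The complete argument is in App.~\ref{app:tools}--\ref{app:linear} and uses no result of the original paper. Sect.~\ref{sec:comparison} recovers the original form of the bounds and explains the two corrections that they require.

\section{PRELIMINARIES}

Round $t\le T$ offers $K_t$ arms, where $K<K_t\le K_{\max}$ is an arbitrary fixed sequence. Arm $i$ has a hidden reward $r_{i,t}$ and a visible vector of evaluations $\phi_{i,t}\in\R^J$, with
\[
\phi_{i,t,j}=g(\alpha_j r_{i,t})+\epsilon_{i,t,j}.
\]
The learner picks a set $\gA_t$ of $K$ arms and then sees their rewards. It knows $g$ and the noise levels $\sigma_j$, but not $\alpha\in\R^J$. The assumptions are those of \citet{garcelon}.

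\begin{assumption}\label{asm:rewards}
The rewards are i.i.d.\ with law $\nu$ on $[0,C]$.
\end{assumption}

\begin{assumption}\label{asm:noise}
The errors are independent of each other and of the rewards, and $\E e^{s\epsilon_{i,t,j}}\le e^{s^2\sigma_j^2/2}$ for all $s\in\R$.
\end{assumption}

\begin{assumption}\label{asm:link}
The link $g$ is differentiable, with $g'\ge c_g>0$ on $\R$.
\end{assumption}

The \emph{linear case} is $g(x)=x$, with $c_g=1$. The original paper also bounds $g'$ and $|g''|$ from above, which we do not need. Write $\bar r=\E_\nu r$ and $\eta^2=\E_\nu r^2$. As is implicit there, $\alpha\neq0$, $\bar r>0$ and $\sigma_j>0$. Products, powers and $g^{-1}$ act on vectors coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. For $\delta\in(0,1)$, set
\begin{equation}\label{eq:constants}
a=\|\sigma^{-1}\alpha\|,\qquad
p=\Big\lceil\ln\frac{K_{\max}}{K\delta}\Big\rceil,\qquad
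\kappa=\frac{\sqrt{2J+4p}}{c_g\,a},\qquad
\Gamma=K(C+\kappa).
\end{equation}
Here $\kappa$ is a noise-to-signal ratio, and $\Gamma$ is the scale of the regret of an uninformed round.

\section{RELATED WORK}

The model, the oracle and both algorithms are due to \citet{garcelon}, and we know of no other proof of their theorems. Two ideas below are also theirs: the estimator should use only samples chosen independently of the noise, and rescaling the weights does not change a ranking. They rescale by the constant $\bar r$ in the linear case. We use the best data-dependent factor, in both cases.

Bounding the regret of a greedy decision through directions is a known idea. \citet{rusmevichientong} compare normalized parameters in linear bandits. \citet[Lemma~1]{besbes} show that the worst-case regret of optimizing a wrong linear objective is the sine of its angle to the right one, when that angle is acute. Our Lemma~\ref{lem:round} is a variant of their upper bound. It exploits the fact that noiseless evaluations all point in the true direction.

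Relative regret comes from the work of \citet{yun} on noisy features. \citet{park} obtain polylogarithmic regret for a greedy policy with imperfectly observed contexts, in a Gaussian model that does not cover the present one. The concentration results of \citet{li}, on which the original GLM proof relies, allow adaptively chosen vector covariates. Here the covariates are scalars independent of the noise, so conditioning on them suffices.

\section{GENERALIZED LINEAR CASE}

\subsection{The Oracle and the Angle}

The oracle has weights $w^+=\sigma^{-2}\alpha/a^2$, so that $\langle w^+,\alpha\rangle=1$. It selects the set $\gA_t^+$ of the $K$ largest scores $\wh r^+_{i,t}=\langle w^+,g^{-1}(\phi_{i,t})\rangle$. The regret is
\[
R_T=\sum_{t=1}^T\rho_t,\qquad
\rho_t=\sum_{i\in\gA_t^+}\wh r^+_{i,t}-\sum_{i\in\gA_t}\wh r^+_{i,t}\ \ge 0.
\]
A learner with estimate $\wh\alpha_t$ is \emph{greedy} at round $t$ if it selects the $K$ largest values of $\langle\sigma^{-2}\wh\alpha_t,g^{-1}(\phi_{i,t})\rangle$, breaking ties arbitrarily.\footnote{The displayed weights and pseudocode of \citet{garcelon} contain misprints. We take the weights from their Lemma~2, the greedy rule from their Alg.~3, and the \textsc{ESAG} estimate from their App.~D. All references are to the arXiv version.}

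We work in the coordinates
\[
u=\frac{\sigma^{-1}\alpha}{a},\qquad
b_t=\frac{\sigma^{-1}\wh\alpha_t}{a},\qquad
z_{i,t}=\frac{\sigma^{-1}g^{-1}(\phi_{i,t})}{a}.
\]
Then $\|u\|=1$, the oracle's score is $\langle u,z_{i,t}\rangle$, and a greedy learner ranks by $\langle b_t,z_{i,t}\rangle$. Since $g^{-1}$ is $1/c_g$-Lipschitz,
\begin{equation}\label{eq:z}
z_{i,t}=r_{i,t}u+\xi_{i,t},\qquad \|\xi_{i,t}\|\le\frac{\|\sigma^{-1}\epsilon_{i,t}\|}{c_g a}.
\end{equation}
Two numbers govern round $t$:
\[
\theta_t=\min_{s\ge0}\|u-sb_t\|\in[0,1],\qquad
m_t=\max_{|\gA|=K}\frac1K\sum_{i\in\gA}\|\xi_{i,t}\|.
\]
The first is the sine of the angle between $u$ and $b_t$ if this angle is acute, and is $1$ otherwise.

\begin{lemma}\label{lem:round}
In every round, $\rho_t\le K(C+2m_t)$. In a greedy round, $\rho_t\le K(C\theta_t^2+2\theta_tm_t)$.
\end{lemma}

The lemma is deterministic and holds however poor the estimate is, even for $\wh\alpha_t=0$. It reduces the regret to one moment of $\theta_t$ at each fixed time.

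\begin{lemma}\label{lem:sum}
Under Asm.~\ref{asm:rewards}--\ref{asm:link}, suppose the learner is greedy whenever $Z_t=0$, where the $Z_t$ are i.i.d.\ $\mathrm{Ber}(\varepsilon)$ and independent of the rewards and errors. Let the numbers $n_t>0$ and $y_t\ge0$ satisfy
\begin{equation}\label{eq:angle}
\|\theta_t\|_{L^{2p}}\le\frac{\kappa}{\sqrt{n_t}}+y_t\qquad(2\le t\le T).
\end{equation}
Set $t_0=1+\#\{t\ge2:n_t<C^2\}$ and $q=(\varepsilon T+p)\mathbf 1\{\varepsilon>0\}$. Then, with probability at least $1-\delta$,
\[
R_T\le3e\bigg[K\kappa^2\sum_{t=2}^T\frac1{\sqrt{n_t}}+\Gamma\Big(q+t_0+\sum_{t=2}^Ty_t\Big)\bigg].
\]
\end{lemma}

\subsection{The \textsc{GLM-$\varepsilon$-greedy} Algorithm}

If $Z_t=1$, the algorithm pulls a uniformly random set of $K$ arms. Otherwise it is greedy. Let $\mathcal H_t$ index the arms pulled in exploration rounds before $t$. The estimate $\wh\alpha_{t,j}$ is the root of
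\begin{equation}\label{eq:mle}
F_j(x)=\sum_{(i,l)\in\mathcal H_t}r_{i,l}\big(g(xr_{i,l})-\phi_{i,l,j}\big)+\lambda x.
\end{equation}
The original paper prints $-\lambda x$ here. The theorem holds with either sign (App.~\ref{app:thm1}).

\begin{theorem}\label{thm:glm}
Under Asm.~\ref{asm:rewards}--\ref{asm:link}, for all $T\ge1$, $\varepsilon\in(0,1]$, $\lambda>0$ and $\delta\in(0,1)$, \textsc{GLM-$\varepsilon$-greedy} satisfies, with probability at least $1-\delta$,
\[
R_T\le\frac{24\kappa^2}{\eta}\sqrt{\frac{KT}{\varepsilon}}+9\Gamma(\varepsilon T+\tau),
\qquad
\tau=\frac{18p(C^2+K\eta^2)+2\lambda c_g^{-1}\ln(eT)}{\varepsilon K\eta^2}.
\]
In particular, for $\varepsilon=T^{-1/3}$ and $\lambda=1/J$,
\[
R_T\le\Big(\frac{24\sqrt K\kappa^2}{\eta}+9\Gamma\Big)T^{2/3}+O(T^{1/3}\ln T).
\]
\end{theorem}

The bound depends on $\alpha$ only through $a$, so a small nonzero $\alpha_j$ causes no blow-up. For identical evaluators, with $\alpha_j=\alpha_0$ and $\sigma_j=\sigma_0$, we have $\kappa^2=(2+4p/J)\,\sigma_0^2/(c_g\alpha_0)^2$.

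\section{LINEAR CASE}

The \emph{Evaluation-Structure-Aware Greedy} algorithm (\textsc{ESAG}) is greedy in every round. It starts from $\wh\alpha_1=0$ and then averages all past evaluations:
\[
\wh\alpha_t=\frac1{N_t}\sum_{l<t}\sum_{i\le K_l}\phi_{i,l},\qquad N_t=\sum_{l<t}K_l.
\]
This estimate converges to $\bar r\alpha$, which has the same direction as $\alpha$. Lemma~\ref{lem:sum} therefore applies as it stands.

\begin{theorem}\label{thm:linear}
Under Asm.~\ref{asm:rewards} and~\ref{asm:noise} in the linear case, for all $T\ge1$ and $\delta\in(0,1)$, \textsc{ESAG} satisfies, with probability at least $1-\delta$,
\[
R_T\le\frac{17K\kappa^2}{\bar r}\sum_{t=2}^T\frac1{\sqrt{N_t}}+9\Gamma\Big(1+\frac{20pC^2}{K\bar r^2}\Big).
\]
\end{theorem}

The sum is at most $2\sqrt{T/\min_tK_t}$. The regret is thus $O(\sqrt T)$, with no logarithm of $T$.

\section{COMPARISON WITH THE ORIGINAL BOUNDS}\label{sec:comparison}

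\citet{garcelon} express their results through $\|g\|_\infty=\max_{j,\,x\in[0,C]}|g(\alpha_jx)|$, the harmonic average $\bar K_T=T\big/\sum_{t=2}^T\frac{t-1}{N_t}$, and
\begin{align*}
S&=\big(\|\sigma^{-2}\alpha\|+\|\sigma^{-2}\|\big)\frac{\|\sigma^{-2}\alpha\|}{a^4}+\frac{\|\sigma^{-2}\|}{a^2},\\
\Phi&=2K\|\sigma\|_\infty\Big(2\sqrt J+\sqrt{K\ln\tfrac{eK_{\max}}{K\delta}}\Big)+K\|g\|_\infty,\\
\Phi'&=2\|\sigma\|_\infty\Big(2\sqrt J+\sqrt{K\ln\tfrac{K_{\max}}{K\delta}}\Big)+2\|\alpha\|C\ln\tfrac4\delta.
\end{align*}
Their appendix uses a larger version of $\Phi$, which we call $\Phi_{\rm app}$. It has an extra factor $2T$ in the logarithm, and its last term is $2KJ\|g\|_\infty$. As in their Theorem~1, $\wt O$ hides logarithms and $c_g$.\footnote{Their App.~C displays one factor $1/c_g$ where $\kappa^2$ has two. That appendix writes the regret with $\phi$ in place of $g^{-1}(\phi)$, which accounts for the difference.} Their Theorem~1, as they amend it in their App.~C, and their Theorem~2 read
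\begin{align}
R_T&\le\wt O\bigg(T^{2/3}\bigg[\frac{(1+\|\alpha\|/\sqrt J)\Phi S\|\sigma\|_\infty}{\sqrt K\eta}+\max\Big\{\frac{\|\sigma\|_\infty}{K\eta^2\min_{\alpha_j\ne0}\alpha_j^2},\frac{C^4}{K^2\eta^4}\Big\}\bigg]\bigg),\label{eq:old1}\\
R_T&\le\bar rK\Phi'\Big[8\Phi'S\sqrt{T/\bar K_T}+\tau'\Big],\qquad \tau'=\frac{\Phi'^2}{K\bar r^2\|\alpha\|_\infty^2}.\label{eq:old2}
\end{align}
The rates in $T$ are right, but the problem-dependent factors need two corrections. Both can be read off the original proofs, and App.~\ref{app:lower} shows that neither can be dropped.

\textbf{a)} Each exploration or burn-in round, including the first round, must be charged the cost of an uninformed choice. The analysis of exploration rounds in their App.~C bounds this cost by twice $P=\Phi_{\rm app}\|w^+\|$. In the notation of \eqref{eq:old2}, the counterpart of $P$ is $P'=K\Phi'\|w^+\|$.

\textbf{b)} In the $\sqrt T$ term, $\bar r$ belongs in the denominator, as it is in their App.~D.

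With these corrections, the original bounds follow from ours term by term.

\begin{corollary}\label{cor:old}
Let $T\ge2$. With probability at least $1-\delta$, \textsc{GLM-$\varepsilon$-greedy} with $\varepsilon=T^{-1/3}$ and $\lambda=1/J$ satisfies
\[
R_T\le\wt O\bigg(T^{2/3}\frac{\Phi S\|\sigma\|_\infty}{\sqrt K\eta}+P\Big[\varepsilon T+\frac{C^4}{(\varepsilon K\eta^2)^2}+\frac{\lambda}{\varepsilon K\eta^2}\Big]\bigg).
\]
Let $\Lambda=1+\ln\min\{T,\max_tK_t/\min_tK_t\}$. In the linear case, with probability at least $1-\delta$, \textsc{ESAG} satisfies
\[
R_T\le\frac{51K\Phi'^2S}{\bar r}\sqrt{\frac{\Lambda T}{J\bar K_T}}+9P'(1+5p\tau').
\]
\end{corollary}

Each of the last two terms in the square bracket is at most the burn-in length in their App.~C. The logarithmic factors $p$ and $\Lambda$ are absent from \eqref{eq:old2}, but the bound derived in their App.~D carries logarithms in both terms, including $\ln T$ in place of $\Lambda$. For a constant number of arms, $\Lambda=1$. The corollary saves a factor $1+\|\alpha\|/\sqrt J$ in the first term of the first bound, and a factor $\sqrt J$ in that of the second.

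\section{DISCUSSION}

The two regret theorems have the same proof once the error is measured by an angle. The algorithms differ only in the signal $n_t$ that they gather: about $\varepsilon K\eta^2t$ for \textsc{GLM-$\varepsilon$-greedy} and $\bar r^2N_t$ for \textsc{ESAG}.

\textbf{Extensions.} The proof bounds $\|R_T\|_{L^p}$, so both theorems also hold for the expected regret. Lemma~\ref{lem:sum} assumes nothing about the dependence between estimates at different times. Any other estimator can therefore be analyzed by checking \eqref{eq:angle} one round at a time.

\appendix

\section{CONCENTRATION TOOLS}\label{app:tools}

We use three standard facts and include their proofs. The Gaussian averaging in the first is used, for example, by \citet{hsu}. The second is a case of the inequality of \citet{maurer}.

\paragraph{Fact 1.} \emph{If $Y\in\R^J$ has independent $1$-sub-Gaussian coordinates, then $\E\|Y\|^{2p}\le(2J+4p)^p$.}

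With $G$ an independent standard Gaussian, $\E e^{Y_j^2/4}=\E e^{GY_j/\sqrt2}\le\E e^{G^2/4}=\sqrt2\le e^{1/2}$. Hence $X=(\|Y\|^2-2J)_+/4$ satisfies $\Prob(X>x)\le e^{-x}$, and $\E X^p\le p!\le p^p$. Now apply Minkowski's inequality to $\|Y\|^2\le2J+4X$.

\paragraph{Fact 2.} \emph{Let $V$ be a sum of independent $X_l\ge0$ with $\E X_l^2\le B\,\E X_l$, and let $\mu=\E V$. Then $\Prob(V<\mu/2)\le e^{-\mu/(8B)}$.}

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{s(\mu/2-V)}\le e^{-s\mu/2+s^2B\mu/2}$ for $s\ge0$. Take $s=1/(2B)$ and apply Markov's inequality.

\paragraph{Fact 3.} \emph{If $Q=\sum_{t\le T}Z_t$ with $Z_t$ i.i.d.\ $\mathrm{Ber}(\varepsilon)$, then $\|Q\|_{L^p}\le\varepsilon T+p$.}

Indeed, $\E Q^{k+1}=\sum_{t_1,\dots,t_k}\E[Z_{t_1}\cdots Z_{t_k}Q]\le(k+\varepsilon T)\,\E Q^k$ for every $k\ge0$.

\section{GENERALIZED LINEAR MODEL}

\subsection{Regret of One Round (Proof of Lemma~\ref{lem:round})}

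Let $D=\sum_{i\in\gA_t^+}z_{i,t}-\sum_{i\in\gA_t}z_{i,t}$, so that $\rho_t=\langle u,D\rangle$. By \eqref{eq:z}, $D=\Delta u+\zeta$ with $\Delta\le KC$ and $\|\zeta\|\le2Km_t$. This gives the first claim.

Let $s\ge0$ attain the minimum defining $\theta_t$, and put $h=u-sb_t$. Then $h$ is orthogonal to $sb_t$, so $\langle h,u\rangle=\|h\|^2=\theta_t^2$. In a greedy round $\langle b_t,D\rangle\le0$, and therefore
\[
\rho_t\le\langle h,D\rangle=\Delta\theta_t^2+\langle h,\zeta\rangle\le KC\theta_t^2+2K\theta_tm_t.\tag*{\qedsymbol}
\]

\subsection{Adding Up the Rounds (Proof of Lemma~\ref{lem:sum})}

Put $M=(K_{\max}/K)^{1/p}\ge1$ and $d_t=\|\theta_t\|_{L^{2p}}\le1$. By Jensen's inequality, $m_t^{2p}\le K^{-1}\sum_{i\le K_t}\|\xi_{i,t}\|^{2p}$. So \eqref{eq:z} and Fact~1 give $\|m_t\|_{L^{2p}}\le M\kappa$. By Lemma~\ref{lem:round},
\[
R_T\le\sum_tZ_tK(C+2m_t)+\sum_tK(C\theta_t^2+2\theta_tm_t).
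\]
The coins $Z_t$ are independent of the $m_t$. Minkowski's inequality given the coins, followed by Fact~3, bounds the $L^p$ norm of the first sum by $2M\Gamma q$.

By Cauchy--Schwarz, term $t$ of the second sum has $L^p$ norm at most $MK(Cd_t^2+2\kappa d_t)$. This never exceeds $2M\Gamma$, which is the bound we use for the $t_0$ rounds with $t=1$ or $n_t<C^2$. In the other rounds, \eqref{eq:angle} gives $Cd_t^2\le\kappa d_t+Cy_t$, and so
\[
K(Cd_t^2+2\kappa d_t)\le K(3\kappa d_t+Cy_t)\le\frac{3K\kappa^2}{\sqrt{n_t}}+3\Gamma y_t.
\]
Let $L$ be the square bracket in the statement. Minkowski's inequality gives $\|R_T\|_{L^p}\le3ML$, and Markov's inequality gives $\Prob(R_T>3eL)\le M^pe^{-p}\le\delta$.\qed

\subsection{Regret of \textsc{GLM-$\varepsilon$-greedy} (Proof of Thm.~\ref{thm:glm})}\label{app:thm1}

\paragraph{Bounding the angle.} Fix $t\ge2$ and put
\[
V=\sum_{(i,l)\in\mathcal H_t}r_{i,l}^2,\qquad
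Y=\frac1{\sqrt V}\sum_{(i,l)\in\mathcal H_t}r_{i,l}\,\sigma^{-1}\epsilon_{i,l},
\]
with $Y=0$ if $V=0$. The errors are independent of the pair formed by $\mathcal H_t$ and the rewards. Given this pair, $Y$ has independent $1$-sub-Gaussian coordinates, so the bound of Fact~1 holds for $Y$.

The function $F_j$ in \eqref{eq:mle} has slope at least $c_gV+\lambda$, so it has a unique root. Moreover $F_j(\alpha_j)=\lambda\alpha_j-\sigma_j\sqrt VY_j$. For $V>0$ it follows that $c_gV|\wh\alpha_{t,j}-\alpha_j|\le\sigma_j\sqrt V|Y_j|+\lambda|\alpha_j|$. Dividing by $c_gV\sigma_ja$, taking norms and using $\theta_t\le\|b_t-u\|$, we get
\begin{equation}\label{eq:theta.glm}
\theta_t\le\frac{\|Y\|}{c_ga\sqrt V}+\frac{\lambda}{c_gV}.
\end{equation}

Put $\gamma=\varepsilon K\eta^2/2$, $n_t=\gamma(t-1)$ and $B=C^2+K\eta^2$. The contributions of the $t-1$ past rounds to $V$ are independent. Each has mean $2\gamma$ and second moment at most $\varepsilon(KC^2\eta^2+K^2\eta^4)=2\gamma B$. By Fact~2, $\Prob(V<n_t)\le e^{-n_t/(4B)}$. Using $\theta_t\le1$ on this event and \eqref{eq:theta.glm} off it, we obtain \eqref{eq:angle} with
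\[
y_t=\frac{\lambda}{c_gn_t}+e^{-n_t/(8pB)}.
\]

\paragraph{Summing over time.} Since $\sum_{k\ge1}e^{-ck}\le1/c$ for $c>0$,
\[
\sum_{t=2}^T\frac1{\sqrt{n_t}}\le2\sqrt{\frac T\gamma},\qquad
\sum_{t=2}^Ty_t\le\frac{\lambda c_g^{-1}\ln(eT)+8pB}{\gamma},\qquad
p+t_0\le2p+\frac{C^2}{\gamma}\le\frac{pB}{\gamma}.
\]
The last two bounds add up to $\tau$. Lemma~\ref{lem:sum} gives the theorem, as $6\sqrt2\,e<24$ and $3e<9$.\qed

\paragraph{Remark.} Inequality \eqref{eq:theta.glm} also holds with $-\lambda x$ in \eqref{eq:mle}. It is trivial if $c_gV\le\lambda$, whatever estimate is used. Otherwise the root exists and satisfies $c_gV|\wh\alpha_{t,j}-\alpha_j|\le\sigma_j\sqrt V|Y_j|+\lambda|\wh\alpha_{t,j}|$. Conclude with $\theta_t\le\|b_t-u\|/\max\{1,\|b_t\|\}$, which comes from $s=1$ or $s=\|b_t\|^{-2}$.

\section{LINEAR MODEL (Proof of Thm.~\ref{thm:linear})}\label{app:linear}

Fix $t\ge2$. Summing over all $N_t$ past arms, put $W=\sum r_{i,l}$ and $Y=N_t^{-1/2}\sum\sigma^{-1}\epsilon_{i,l}$. Fact~1 applies to $Y$, and $N_tb_t=Wu+\sqrt{N_t}\,Y/a$. Let $n_t=\bar r^2N_t/4$. If $W\ge\bar rN_t/2$, the choice $s=N_t/W$ gives
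\[
\theta_t\le\frac{\sqrt{N_t}\,\|Y\|}{aW}\le\frac{\|Y\|}{a\sqrt{n_t}}.
\]
By Fact~2 with $B=C$, the opposite event has probability at most $e^{-\bar rN_t/(8C)}$. Hence \eqref{eq:angle} holds with $y_t=e^{-\bar rN_t/(16pC)}$. Since $N_t\ge K(t-1)$ and $\bar r\le C$,
\[
t_0+\sum_{t=2}^Ty_t\le1+\frac{4C^2}{K\bar r^2}+\frac{16pC}{K\bar r}\le1+\frac{20pC^2}{K\bar r^2}.
\]
Lemma~\ref{lem:sum} with $\varepsilon=0$ gives the theorem, as $6e<17$.\qed

\section{THE ORIGINAL BOUNDS}

This appendix supports Sect.~\ref{sec:comparison} and is not used in the proofs above.

\subsection{Translating the Constants (Proof of Cor.~\ref{cor:old})}

The definitions give
\[
S\ge\frac{\sqrt J}{\|\sigma\|_\infty^2a^2},\qquad
\min\{\Phi/K,\Phi'\}\ge\|\sigma\|_\infty\sqrt{2J+4p},
\]
where the second inequality uses only the first terms of $\Phi$ and $\Phi'$. As $2J+4p\le6Jp$, we get $c_g^2K\kappa^2\le\sqrt{6p}\,\Phi S\|\sigma\|_\infty$. In the linear case we also get $\sqrt J\kappa^2\le\Phi'^2S$.

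Next, $\|\sigma\|_\infty\|w^+\|\ge\|\sigma w^+\|=1/a$ and $\|\alpha\|\|w^+\|\ge1$, while $2\|g\|_\infty\ge c_gC\|\alpha\|_\infty$. Therefore $c_g\Gamma\le P$, and $\Gamma\le P'$ in the linear case. The first claim now follows from Thm.~\ref{thm:glm}, using $1/\varepsilon\le\varepsilon T$ and $x\le1+x^2$ for $x=C^2/(\varepsilon K\eta^2)$.

For the second claim, note that $4C^2/(K\bar r^2)\le\tau'$. Put $k_n=N_{n+1}/n$ and $H=\sum_{n<T}1/k_n=T/\bar K_T$. It remains to show that $\sum_{n<T}(nk_n)^{-1/2}\le3\sqrt{\Lambda H}$. Cauchy--Schwarz bounds this sum by $\sqrt{H\ln(eT)}$. Alternatively, let $k_-$ and $k_+$ be the smallest and largest $K_t$. The terms with $n\le(T-1)k_-/k_+$ contribute at most $2\sqrt{(T-1)/k_+}\le2\sqrt H$. By Cauchy--Schwarz, the others contribute at most $\sqrt{H\ln(ek_+/k_-)}$.\qed

\subsection{Lower Bounds Behind the Two Corrections}\label{app:lower}

Both examples are linear, with ties broken by index.

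\paragraph{Correction a).} Take $J=1$, $\alpha=1$, $C=1$, $\nu=\mathrm{Ber}(1/2)$ and $K_t=2K$. Let the errors be uniform on $\{\pm1/K\}$, with $\sigma=1/K$. Fix $T=8$ and $\delta=1/4$, and let $K\to\infty$. Both algorithms choose $\gA_1$ independently of the rewards. By the law of large numbers, $\rho_1/K\to1/2$ in probability. However, $S=3$, $\Phi\le\Phi_{\rm app}=O(K)$ and $\Phi'=O(1)$. So the right side of \eqref{eq:old1} is $\wt O(1)$, and that of \eqref{eq:old2} is $O(\sqrt K)$, with or without correction b). The unamended bound in their Theorem~1 is also $\wt O(1)$ here.

\paragraph{Correction b).} Take $J=2$, $K=1$, $K_t=2$, $\sigma=(1,1)$, $C=T^{-1/4}$ and $\alpha=(1/C,0)$. Let the rewards be uniform on $\{C(1-T^{-1/2}),C\}$. The first evaluator is noiseless and the second has standard Gaussian errors, so $\wh r^+_{i,t}=r_{i,t}$.

At round $t\ge2$, consider the difference between the two scores $\langle\wh\alpha_t,\phi_{i,t}\rangle$. The first evaluator contributes at most $T^{-1/2}$ in absolute value. The second contributes a term independent of the rewards, distributed as $GG'/\sqrt{t-1}$ for independent standard Gaussians $G,G'$. Thus \textsc{ESAG} loses $CT^{-1/2}$ with probability at least $c=\frac12\Prob(GG'>1)$. The fraction of such rounds lies in $[0,1]$ and has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. On this event, $R_T=\Omega(C\sqrt T)$.

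Now fix $\delta<c/2$ and let $T\to\infty$. Then $\Phi'=O(1)$, $\tau'=O(1)$, $S=O(C^2)$ and $\bar r\le C=\|w^+\|$. With or without correction a), the right side of \eqref{eq:old2} is $O(C^3\sqrt T+C)=O(C)$, so it fails for large $T$.

\end{document}
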